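# The Best Truncation Ratio of an Infinite-Population Evolution Strategy for Nonnegative Losses Quadratic in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Beyer and Sendhoff found that an evolution strategy (ES) misses the robust optimizer of a function with noise-induced multimodality unless its truncation ratio is tuned. The ideal value is about 0.6827. This paper determines how much such tuning can achieve on the class of all nonnegative losses that are quadratic in Gaussian noise, in the limit of infinite population size and vanishing mutation strength. In this limit the ES descends a quantile of the loss. The exact worst-case ratio between the expected loss of a global quantile minimizer and the optimum is derived for every truncation ratio and every resampling size $\kappa$. It is smallest at the truncation ratio $\Pr[\chi^2_\kappa\le\kappa]$, where it lies between 1.2258 and 1.226 for $\kappa=1$ and is about $1+0.2076/\kappa$ for large $\kappa$. For each $\kappa$, a single test function is constructed on which every stable steady state of every constant truncation ratio loses almost this factor. For losses convex in the design and large $\kappa$, all steady states at the optimal ratio are within a factor $1+O(1/\kappa)$. For $\kappa=1$ and for large $\kappa$, no algorithm that only compares $\kappa$-fold averages can reduce the worst-case excess loss by a factor of 1.6.**

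***Index Terms*—Evolution strategies, Gaussian quadratic forms, lower bounds, resampling, robust optimization, truncation selection.**

## I. Introduction

Robust optimization asks for a design $\mathbf y$ whose quality is good on average under random perturbations. An evolution strategy (ES) sees only the ranks of noisy evaluations, and these need not lead it to the best average. Beyer and Sendhoff [1], following experiments in [2], analyzed this effect on the function with noise-induced multimodality

$$f_2(\mathbf y)=-\frac{(y_{N-1}+\varepsilon\delta)^2+\sum_{i=1}^{N-2}y_i^2}{y_N^2+b}-y_N^2,\qquad \delta\sim\mathcal N(0,1),\quad b>0. \tag{1}$$

For large populations, small mutations and $\varepsilon>b$, the steady state of the $(\mu/\mu_I,\lambda)$-ES agrees with the robust optimizer when the truncation ratio $\vartheta=\mu/\lambda$ equals $2\Phi(1)-1\approx0.6827$ [1, eq. (61)]. If $\kappa$ evaluations are averaged, the leading term of the error in $y_N$ is proportional to $\Phi^{-1}(\vartheta)/\sqrt\kappa$, which suggests $\vartheta=1/2$ [1, eq. (75)]. The authors ask which truncation ratios work for small $\kappa$, and whether other evolutionary algorithms share the difficulty.

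The value 0.6827 was computed from the formula of $f_2$. A user of a black-box method has no such formula. One would therefore like to know what a truncation ratio can guarantee on a whole class of problems, and how much more could be gained by tuning it to each problem.

Later work does not answer these questions. Uchida *et al.* [3] showed that rank-based utilities can miss the optimizer under multiplicative noise. Morinaga and Akimoto [4] computed the probability that averaging orders two designs correctly under stable noise. Quantile improvement by infinite-population algorithms was established in [5], [6]. None of these works bounds the expected loss that is given up by selecting on a quantile.

We consider all nonnegative losses that are polynomials of degree at most two in a Gaussian noise vector. The dimensions and the dependence on the design are arbitrary. The class contains $-f_2$, convex quadratic models with actuator noise, and least-squares problems with Gaussian data. Quality is measured by expected loss relative to the optimum, since distance to the optimizer depends on the parameterization. The results on the ES concern the limit $\lambda\to\infty$ followed by $\sigma\to0$, which is the ideal case of [1].

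1) The worst-case factor lost by a global minimizer of the quantile is determined exactly. Its unique minimum $\rho_\kappa^*$ is at $\vartheta_\kappa=\Pr[\chi^2_\kappa\le\kappa]$ (Theorem 2). In particular, the ratio 0.6827 found for $f_2$ is minimax optimal for the entire class.
2) Tuning with full knowledge of the problem gains nothing in the worst case. One function makes all stable steady states of all constant truncation ratios lose almost the factor $\rho^*_\kappa$ (Theorem 3).
3) Without resampling, the optimal worst-case excess loss is 22.6%, against more than 119% for $\vartheta=1/2$. For large $\kappa$, the ratio $1/2$ needs about 3.2 times as many samples as $\vartheta_\kappa$ for the same guarantee (Theorem 4).
4) If the loss is convex in the design and $\kappa$ is large, every steady state at $\vartheta_\kappa$ has excess loss $O(1/\kappa)$, with a constant independent of the problem (Theorem 5).
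5) Every algorithm that only compares $\kappa$-fold averages incurs, on some two-design problem, an excess of at least 14.4% for $\kappa=1$ and asymptotically $0.135/\kappa$ (Theorem 6).

The upper bounds rest on extremal probabilities of Gaussian quadratic forms. For centered forms and sums of gamma variates, these were studied by Székely and Bakirov [7] and subsequently in [8]–[10]. We use their technique of differentiating the Laplace transform and adding an exponential variate. Actuator noise produces noncentral forms, which those results do not cover and whose densities need not be unimodal. The required inequality is proved in Appendix A for all $\kappa$.

## II. The Infinite-Population Model

### A. General Considerations

A *problem* is a function $L(\mathbf y,\boldsymbol\delta)\ge0$ on $\mathcal Y\times\mathbb R^d$ that is a polynomial of degree at most two in $\boldsymbol\delta$ for each design $\mathbf y\in\mathcal Y$. The noise is $\boldsymbol\delta\sim\mathcal N(\mathbf 0,\mathbf I)$, and the goal is to minimize

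$$m(\mathbf y):=\mathrm E[L(\mathbf y,\boldsymbol\delta)].$$

Let $\bar L(\mathbf y)$ be the average of $\kappa\ge1$ independent evaluations. For $0<\vartheta<1$, put

$$F(t,\mathbf y):=\Pr[\bar L(\mathbf y)\le t],\qquad q_\vartheta(\mathbf y):=\min\{t:F(t,\mathbf y)\ge\vartheta\}.$$

The standard normal distribution function and density are $\Phi$ and $\phi$.

Whenever the dynamics of the ES are considered, we assume that $\mathcal Y=\mathbb R^N$, that the coefficients of $L$ are continuous in $\mathbf y$, and that $L(\mathbf y,\cdot)$ is nonconstant for almost all $\mathbf y$. The averaged loss of an offspring $\mathbf y+\sigma\mathbf z$, with $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)$, then has the continuous distribution function

$$F_\sigma(t,\mathbf y)=\mathrm E[F(t,\mathbf y+\sigma\mathbf z)].$$

Let $q^\sigma_\vartheta(\mathbf y)$ be its $\vartheta$-quantile. The infinite-population ES moves its centroid by

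$$\Delta_\sigma(\mathbf y):=\frac\sigma\vartheta\,\mathrm E\big[\mathbf z\,F(q^\sigma_\vartheta(\mathbf y),\mathbf y+\sigma\mathbf z)\big]. \tag{2}$$

This is the progress integral of [1, Theorem 2], written for minimization. We take it as the definition of the model.

### B. The Quantile as a Potential

Part (a) of the following lemma is an instance of the quantile improvement principle of [5], [6].

**Lemma 1 (Quantile Descent).**

(a) $q_\vartheta^\sigma(\mathbf y+\Delta_\sigma(\mathbf y))\le q_\vartheta^\sigma(\mathbf y)$.

(b) As $\sigma\to0$, $q_\vartheta^\sigma\to q_\vartheta$ uniformly on bounded sets.

(c) If $F$ is continuously differentiable near $(q_\vartheta(\mathbf y),\mathbf y)$ and $p:=\partial_tF>0$ at this point, then

$$\Delta_\sigma(\mathbf y)/\sigma^2\to-(p/\vartheta)\nabla q_\vartheta(\mathbf y).$$

*Proof:* Write $t=q^\sigma_\vartheta(\mathbf y)$ and $\mathbf s=\Delta_\sigma(\mathbf y)/\sigma$. Weighting the law of $\mathbf z$ by $F(t,\mathbf y+\sigma\mathbf z)/\vartheta$ gives a probability measure with mean $\mathbf s$. By Jensen's inequality,

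$$F_\sigma(t,\mathbf y+\sigma\mathbf s)=\mathrm E\big[F(t,\mathbf y+\sigma\mathbf z)e^{\mathbf s\cdot\mathbf z-\|\mathbf s\|^2/2}\big]\ge\vartheta e^{\|\mathbf s\|^2/2}\ge\vartheta .$$

This proves (a).

If $\sigma_n\to0$ and $\mathbf y_n\to\mathbf y$, the offspring loss converges in law to $\bar L(\mathbf y)$. That law is a point mass or has a positive density on a half-line, so the quantiles converge. The same argument shows that $q_\vartheta$ is continuous, and (b) follows.

For (c), subtract $F(t,\mathbf y)$ from the second factor in the expectation (2), which leaves its value unchanged. The difference is $O(\sigma\|\mathbf z\|)$, so dominated convergence gives the limit $\nabla_{\mathbf y}F/\vartheta$. Implicit differentiation gives $\nabla_{\mathbf y}F=-p\nabla q_\vartheta$. ∎

Accordingly, we call $\mathbf y$ a *steady state* of the limit model if $q_\vartheta$ has nonnegative lower derivative at $\mathbf y$ in every feasible direction. We call it a *stable steady state* if it is a local minimizer of $q_\vartheta$.

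Let $\rho_\kappa(\vartheta)$ be the smallest constant such that

$$q_\vartheta(\mathbf y)\le q_\vartheta(\mathbf y')\quad\Longrightarrow\quad m(\mathbf y)\le\rho_\kappa(\vartheta)\,m(\mathbf y') \tag{3}$$

for all problems and all pairs of designs. A global minimizer of $q_\vartheta$ thus has expected loss at most $\rho_\kappa(\vartheta)\inf m$. By Lemma 1 and the bounds (5) below, the iterates of (2) also satisfy

$$m(\mathbf y^{(g)})\le\rho_\kappa(\vartheta)\,m(\mathbf y^{(0)})+o(1)\qquad(\sigma\to0),$$

uniformly over all generations $g$ and all trajectories in a fixed bounded set. So $\rho_\kappa(\vartheta)$ also limits the damage when the ES drifts away from a robust optimizer.

## III. The Optimal Truncation Ratio

### A. Bounding the Quantile

For $0\le v\le1$ and independent standard normal variates $\delta_k$, define

$$X_v:=\frac1\kappa\sum_{k=1}^\kappa\big(\sqrt v+\sqrt{1-v}\,\delta_k\big)^2,\qquad r_\vartheta(v):=\text{the $\vartheta$-quantile of }X_v . \tag{4}$$

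Each $X_v$ has mean one, with $X_0\sim\chi_\kappa^2/\kappa$ and $X_1=1$. The function $r_\vartheta(v)$ is positive and jointly continuous, and it is strictly increasing in $\vartheta$ for $v<1$.

Up to shift and scale, the $X_v$ with $v<1$ are the distributions produced by $-f_2$ as $y_{N-1}$ varies. This small family contains the extreme cases of the whole class.

**Theorem 1 (Quantile Envelope).** *For every problem, design, $\kappa\ge1$ and $0<\vartheta<1$,*

$$\min\{1,r_\vartheta(0)\}\;m(\mathbf y)\;\le\;q_\vartheta(\mathbf y)\;\le\;\max_{0\le v\le1}r_\vartheta(v)\;m(\mathbf y). \tag{5}$$

The proof is given in Appendix A. To compare different truncation ratios we need one more fact, proved in Appendix B.

**Lemma 2 (Ordering of the Shapes).** *For $0<v<1$, the continuous function $\ell(\vartheta,v):=\partial_v\ln r_\vartheta(v)$ is strictly decreasing in $\vartheta$. Consequently, $r_\vartheta(v)/r_\vartheta(0)$ is strictly decreasing in $\vartheta$ for $0<v\le1$.*

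### B. The Exact Worst-Case Factor

**Theorem 2 (Minimax Truncation Ratio).** *For every $\kappa\ge1$,*

$$\rho_\kappa(\vartheta)=\frac{\max_vr_\vartheta(v)}{\min\{1,r_\vartheta(0)\}} . \tag{6}$$

*This function is strictly decreasing on $(0,\vartheta_\kappa]$ and strictly increasing on $[\vartheta_\kappa,1)$, where*

$$\vartheta_\kappa:=\Pr[\chi_\kappa^2\le\kappa]. \tag{7}$$

*Its minimum is $\rho_\kappa^*=\max_vr_{\vartheta_\kappa}(v)$.*

*Proof:* Theorem 1 gives "$\le$" in (6). For the converse, take

$$L(y,\delta)=\frac{(\sin y+\delta\cos y)^2}{r_\vartheta(\sin^2y)} .$$

Here $q_\vartheta\equiv1$, so every design is a global quantile minimizer, while $m$ takes all the values $1/r_\vartheta(v)$. Since $r_\vartheta(1)=1$, equality follows.

Now note that $r_{\vartheta_\kappa}(0)=1$. For $\vartheta\le\vartheta_\kappa$, (6) equals $\max_v r_\vartheta(v)/r_\vartheta(0)$. The maximum is attained at some $v>0$ because $r_\vartheta(1)\ge r_\vartheta(0)$. By Lemma 2 it strictly increases when $\vartheta$ is lowered.

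For $\vartheta\ge\vartheta_\kappa$, (6) equals $\max_vr_\vartheta(v)$. This maximum is attained at some $v<1$, so it strictly increases when $\vartheta$ is raised. ∎

For $\kappa=1,2,4,10$, the optimal ratios are approximately $0.683$, $0.632$, $0.594$ and $0.560$.

The same ratios remove the bias on $f_2$. On the $y_N$-axis, the quantile of $-f_2$ is $\varepsilon^2r_\vartheta(0)/(y_N^2+b)+y_N^2$. It is minimized at

$$y_N^2=\max\big\{0,\ \varepsilon\sqrt{r_\vartheta(0)}-b\big\},$$

which for $\vartheta=\vartheta_\kappa$ is the robust optimizer.

### C. A Test Function That Defeats Every Truncation Ratio

The example in the last proof depends on $\vartheta$. This leaves open that each problem has a good truncation ratio of its own, as $f_2$ does. The next theorem rules that out.

**Theorem 3 (Tuning Gains Nothing in the Worst Case).** *For every $\kappa\ge1$, $N\ge1$ and $\rho<\rho^*_\kappa$, there is a continuous positive function $G$ on $[0,1]$ such that the problem*

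$$L(\mathbf y,\delta)=\sum_{i=1}^{N-1}y_i^2+G(\sin^2y_N)\,(\sin y_N+\delta\cos y_N)^2 \tag{8}$$

*has the following property. For every $\vartheta\in(0,1)$, every stable steady state $\mathbf y$ satisfies $m(\mathbf y)>\rho\min m$.*

*Proof:* Choose a small $\eta>0$, put $\vartheta_\pm=\vartheta_\kappa\pm\eta$, and define

$$u(v):=\vartheta_\kappa+\eta(1-2v),\qquad G(v):=\exp\Big(-\int_0^v\ell(u(w),w)\,dw\Big).$$

By Lemma 2,

$$0\le\ell(u(w),w)-\ell(\vartheta_+,w)\le\ell(\vartheta_-,w)-\ell(\vartheta_+,w).$$

The right side has a finite integral over $(0,1)$, because $\ln r_{\vartheta_\pm}$ is continuous on $[0,1]$. Hence $G$ is continuous and positive on $[0,1]$, and

$$\frac{r_{\vartheta_-}(0)}{r_{\vartheta_-}(v)}\le G(v)\le\frac{r_{\vartheta_+}(0)}{r_{\vartheta_+}(v)} .$$

As $\eta\to0$, $G$ therefore tends uniformly to $1/r_{\vartheta_\kappa}$. In particular $G(0)=1$, $G(1)\to1$ and $\min G\to1/\rho_\kappa^*$. Fix $\eta$ so small that

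$$\min\{G(0),G(1)\}>\rho\min G. \tag{9}$$

With $v=\sin^2y_N$ we have

$$m=\sum_{i<N}y_i^2+G(v),\qquad q_\vartheta=\sum_{i<N}y_i^2+G(v)r_\vartheta(v).$$

Moreover,

$$\partial_v\ln\big(G(v)r_\vartheta(v)\big)=\ell(\vartheta,v)-\ell(u(v),v),$$

which has the sign of $u(v)-\vartheta$. Since $u$ is strictly decreasing, $Gr_\vartheta$ first strictly increases and then strictly decreases, where either part may be empty. Whatever the value of $\vartheta$, it has no local minimum in $(0,1)$. Every stable steady state therefore has $v\in\{0,1\}$, and (9) completes the proof. ∎

The threshold $\rho_\kappa^*$ in Theorem 3 cannot be raised. By Theorem 2, a global minimizer of $q_{\vartheta_\kappa}$ is a stable steady state within this factor on any problem.

## IV. Resampling

### A. Size of the Optimal Factor

**Theorem 4 (Dependence on the Sample Size).** *Without resampling, $1.2258<\rho_1^*\le1.226$. As $\kappa\to\infty$,*

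$$\rho_\kappa^*=1+\frac{c^*}\kappa+O(\kappa^{-3/2}),\qquad \rho_\kappa(1/2)=1+\frac2{3\kappa}+O(\kappa^{-3/2}),$$

*where*

$$c^*=\frac23\max_{0\le v\le1}\Big[\sqrt{1-v^2}-k(v)\Big]\approx0.2076,\qquad k(v):=\frac{(1-v)(1+2v)}{1+v}.$$

*For fixed $\vartheta\ne1/2$,*

$$\rho_\kappa(\vartheta)=1+|\Phi^{-1}(\vartheta)|\sqrt{2/\kappa}+O(1/\kappa).$$

The proof is in Appendix C. For $\kappa=1$ and $z=\Phi^{-1}(\vartheta)$, the inequality $\sqrt{X_v}\ge\sqrt v+\sqrt{1-v}\,\delta_1$ gives $\sqrt{r_\vartheta(v)}\ge\sqrt v+z\sqrt{1-v}$. Hence

$$r_\vartheta\Big(\frac1{1+z^2}\Big)\ge1+z^2\quad\text{for }z\ge0,\qquad r_\vartheta(0)=\Big[\Phi^{-1}\Big(\frac{1+\vartheta}2\Big)\Big]^2 . \tag{10}$$

Together with (6), this gives the following values for the truncation ratios used in [1].

| $\vartheta$ | 0.3 | 0.4 | 0.5 | 0.6 | $\vartheta_1$ | 0.7 |
|---|---|---|---|---|---|---|
| $\rho_1(\vartheta)$ | $>6.73$ | $>3.63$ | $>2.19$ | $>1.50$ | $\approx1.226$ | $>1.27$ |

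### B. Steady State Behavior on Convex Problems

When the dependence on the design is arbitrary, a local search can be trapped, so (3) cannot be turned into a bound for all steady states. Convexity of the loss removes this obstacle, although it need not make the quantile convex.

**Theorem 5 (All Steady States of Convex Problems).** *There are absolute constants $C$ and $\kappa_0$ with the following property. Let $\mathcal Y$ be convex and let $L(\cdot,\boldsymbol\delta)$ be convex for every $\boldsymbol\delta$. If $\kappa\ge\kappa_0$ and $\vartheta=\vartheta_\kappa$, then every steady state satisfies*

$$m(\mathbf y)\le(1+C/\kappa)\inf m .$$

The proof is in Appendix D. The order $1/\kappa$ cannot be improved. To see this, let $v$ maximize $r_{\vartheta_\kappa}$ and consider

$$L(y,\delta)=1-y+y\,(\sqrt v+\sqrt{1-v}\,\delta)^2/\rho_\kappa^*,\qquad 0\le y\le1 .$$

The quantile is constant, while $m(0)=\rho_\kappa^*\,m(1)$.

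### C. Other Evolutionary Algorithms

Call an algorithm *$\kappa$-comparison-based* if it requests fresh $\kappa$-fold averages at designs of its choice, learns only the order relations among the values obtained, and eventually outputs a design. It may be randomized and adaptive, and its budget is unrestricted. This covers weighted recombination, self-adaptation, and the usual forms of differential evolution and particle swarm optimization with a fixed sample size.

**Theorem 6 (Limit for Comparison-Based Search).** *For every $\kappa$ there are two problems with two designs each such that every $\kappa$-comparison-based algorithm, on one of them, outputs a design with $m\ge\underline\rho_\kappa\min m$ with probability at least $1/2$. Here*

$$\underline\rho_1>1.144,\qquad \underline\rho_\kappa=1+\frac{0.135}{\kappa}+O(\kappa^{-3/2}).$$

*Proof:* Fix $\vartheta$. For $v<1$, let problem $P_v$ have a design $A$ with constant loss 1 and a design $B$ with loss $(\sqrt v+\sqrt{1-v}\,\delta)^2/r_\vartheta(v)$.

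The map $t\mapsto\Pr[X_v\le r_\vartheta(v)t]$ is strictly increasing on $[0,\infty)$. It sends the averages at $B$ to independent uniform variates and those at $A$ to the constant $\vartheta$. The law of all order relations, and hence of the output, is therefore the same for every $v$.

On $P_0$ we have $m(B)/m(A)=1/r_\vartheta(0)$. On $P_v$ we have $m(A)/m(B)=r_\vartheta(v)$. One of the two outputs has probability at least $1/2$, so we may take

$$\underline\rho_\kappa=\min\{1/r_\vartheta(0),\,r_\vartheta(v)\}.$$

For $\kappa=1$, choose $\vartheta=0.65$ and $v$ as in (10). The two terms exceed $1.144$ and $1.148$.

For $\kappa\ge2$, choose $v=15/17$ and $\Phi^{-1}(\vartheta)=\tau/\sqrt{2\kappa}$ with $\tau=319/600$. By (19) in Appendix C, the two terms are $1+c/\kappa+O(\kappa^{-3/2})$ with

$$c=\frac23-\tau\qquad\text{and}\qquad c=\frac8{17}\tau-\frac23\cdot\frac{47}{272},$$

respectively. Both values equal $0.135$. ∎

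On a finite design set, selecting the smallest empirical $\vartheta_\kappa$-quantile is comparison-based. It achieves the factor $\rho_\kappa^*$ with probability tending to one as the budget grows. Both $0.226/0.144$ and $c^*/0.135$ are below 1.6. For $\kappa=1$ and for large $\kappa$, this simple rule therefore has less than 1.6 times the unavoidable worst-case excess loss.

## V. Conclusion

For nonnegative losses quadratic in Gaussian noise, the choice of the truncation ratio has an exact worst-case solution in the limit of infinite population size and vanishing mutation strength. The ratio $\Pr[\chi_\kappa^2\le\kappa]$ removes the bias on $f_2$ and gives the best guarantee on the whole class. Complete removal of the bias does not extend to that class. On the functions (8), no constant truncation ratio does appreciably better than the general guarantee.

Three limitations remain.

1) Finite populations and the nonvanishing mutation strength of a self-adaptive ES, both discussed in [1], are not covered by the upper bounds.
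2) The best constant for general comparison-based algorithms lies between those of Theorems 4 and 6. The best constant in Theorem 5 is also not determined.
3) Some restriction on the noise is necessary. For large $t$, the loss $\max\{\delta-t,0\}^2$ has positive mean and a vanishing quantile $q_\vartheta$. Mere convexity in the noise therefore allows no finite factor in (3).

## Appendix A: Proof of Theorem 1

After a rotation, a nonnegative quadratic polynomial is a nonnegative constant plus a positive combination of squares $(\delta_i+\nu_i)^2$. Its $\kappa$-fold average therefore has the form

$$Q=c+\sum_{i=1}^n\frac{a_i}2\|\mathbf Z_i+\boldsymbol\mu_i\|^2,$$

with independent standard normal vectors $\mathbf Z_i\in\mathbb R^\kappa$. Put $\alpha=\kappa/2$ and $\beta_i=a_i\|\boldsymbol\mu_i\|^2/2$. Then

$$\Lambda(s):=\mathrm E[e^{-sQ}]=e^{-cs}\prod_{i=1}^n(1+a_is)^{-\alpha}\exp\Big(-\frac{\beta_is}{1+a_is}\Big), \tag{11}$$

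and $\mathrm E[Q]=c+\sum_i(\alpha a_i+\beta_i)$. The case of mean zero is trivial, so normalize $\mathrm E[Q]=1$. We show that

$$\Pr[Q\le x]\le\Pr[X_0\le x]\quad(0<x<1), \tag{12}$$

$$\Pr[Q\le x]\ge\min_v\Pr[X_v\le x]\quad(x>1). \tag{13}$$

Applying (12) to $x<\min\{1,r_\vartheta(0)\}$ and (13) to $x>\max_vr_\vartheta(v)\ge1$ gives (5).

*Step 1: An extremizer exists.* Fix $n\ge1$ and $x\neq1$, and let $T=\Pr[Q>x]$. The nonnegative parameters $(c,a_i,\beta_i)$ in (11) with mean one form a compact set. The law depends continuously on them and has no atom unless $Q\equiv1$. So $T$ is continuous.

Choose a minimizer of $T$ if $x<1$ and a maximizer if $x>1$. Comparison with $X_0$ shows that the extremizer is not constant and that $x>c$. Absorb the components with $a_i=0$ into $c$, and renumber so that $a_1\ge\dots\ge a_n>0$.

*Step 2: First-order conditions.* Let $p$ be the density of $Q$, and let $\xi$ be an independent standard exponential variate. For $t\ge0$, let $A(t)$ be the density of $Q+t\xi$ at $x$. The function $A$ is continuous at zero, with $A(0)=p(x)>0$.

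Each component of $Q$ has a density equal to $u^{\alpha-1}$ times a smooth function of $(u,a_i,\beta_i)$. Rescaling the convolution integrals by $x-c$ shows that $T$ and $A(t)$ are jointly smooth in the parameters, in $x>c$ and in $t>0$. The same holds if further exponential variates are added.

The distribution function of $Q$ has Laplace transform $\Lambda(s)/s$. Differentiating it and inverting gives

$$\partial_cT=A(0),\qquad\partial_{\beta_i}T=A(a_i),\qquad\partial_{a_i}T=\alpha A(a_i)+\beta_iA'(a_i).$$

The function $H=\Pr[Q>x\,\mathrm E[Q]]$ is scale invariant, so the extremizer extremizes $H$ without the constraint on the mean. Put $D(t):=A(t)-xp(x)$. At points of mean one,

$$\partial_cH=D(0),\qquad\partial_{\beta_i}H=D(a_i),\qquad\partial_{a_i}H=\alpha D(a_i)+\beta_iD'(a_i). \tag{14}$$

Since $D(0)=(1-x)p(x)\ne0$, the extremizer has $c=0$. The derivative in $a_i$ vanishes there, and so does the derivative in $\beta_i$ if $\beta_i>0$. Whether or not $\beta_i>0$, it follows that

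$$D(a_i)=0,\qquad\beta_iD'(a_i)=0\qquad\text{for all }i. \tag{15}$$

*Step 3: The sign of $D$.* The density of $Q+a_1\xi$ is

$$w(u)=a_1^{-1}e^{-u/a_1}\,\mathrm E\big[e^{Q/a_1}\mathbf 1\{Q\le u\}\big].$$

Because $a_i\le a_1$, the product of $e^{Q/a_1}$ and the Gaussian density is log-concave in $\mathbf Z$. The set $\{(\mathbf Z,u):Q\le u\}$ is convex. Marginals of log-concave functions are log-concave [11], so $w$ is log-concave. It is also absolutely continuous, with $w(0)=0<w(x)$.

The identity

$$\frac1{1+ts}-\frac1{1+a_1s}=\frac{(a_1-t)s}{(1+ts)(1+a_1s)}$$

gives, for $t>0$,

$$D(t)-D(a_1)=(a_1-t)B(t),\qquad B(t):=\frac1t\int_0^xe^{-u/t}w'(x-u)\,du. \tag{16}$$

In particular $D'(a_1)=-B(a_1)$.

Since $w$ is unimodal, there is $u_0\in[0,x)$ such that $w'(x-u)\le0$ for $0<u<u_0$ and $w'(x-u)\ge0$ for $u_0<u<x$. The second inequality is strict on a set of positive measure. Hence

$$\tilde B(t):=te^{u_0/t}B(t)=\int_0^xe^{-(u-u_0)/t}w'(x-u)\,du$$

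has a strictly positive derivative.

In the remaining steps, $a:=a_1$ at the extremizer, and a subscript $h$ refers to perturbed parameters. All perturbations preserve the mean.

*Step 4: The case $x<1$.* Here $D(0)>0=D(a)$, so $B(t)>0$ for small $t$. Since $\tilde B$ is increasing, $B>0$ everywhere. Thus $D>0$ on $(0,a)$ and $D'(a)<0$. By (15), all $a_i$ equal $a$ and all $\beta_i$ vanish.

If $n\ge2$, replace $(a_1,a_2)$ by $(a+h,a-h)$. By (14),

$$\frac{dT}{dh}=\alpha\big[D_h(a+h)-D_h(a-h)\big]=2\alpha hD'(a)+o(h).$$

This is negative for small $h>0$, contradicting minimality. Hence $n=1$ and $Q\sim X_0$, which proves (12).

*Step 5: The case $x>1$.* We first show that $D'(a)\ge0$. If $\beta_1>0$, this follows from (15). If $\beta_1=0$, replace $(a_1,\beta_1)$ by $(a-h,\alpha h)$. Then $dT/dh=-\alpha hD_h'(a-h)$, and maximality gives the claim.

Consequently $B(a)\le0$. Since $\tilde B'>0$, we have $B<0$ on $(0,a)$, and $B(a-h)\le-c_0h$ for some $c_0>0$ and all small $h>0$. By (16), $D<0$ on $(0,a)$. By (15), all $a_i$ therefore equal $a$.

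Suppose that $n\ge2$. The law now depends on the $\beta_i$ only through their sum, so we may assume $\beta_2=0$. Replace $(a_2,\beta_1)$ by $(a-h,\beta_1+\alpha h)$. The derivative of (11) in $h$ vanishes at $h=0$, so $B_h(t)=B(t)+O(h^2)$ uniformly for $t$ near $a$. Applying (14) and (16) to the perturbed law gives

$$\frac{dT}{dh}=\alpha\big[D_h(a)-D_h(a-h)\big]=-\alpha hB_h(a-h)\ge\alpha c_0h^2-O(h^3).$$

This contradicts maximality. Hence $n=1$ and $Q\sim X_v$ with $v=\beta_1$, which proves (13). ∎

## Appendix B: Proof of Lemma 2

Put $\omega=\kappa v/(1-v)$. Then $r_\vartheta(v)=(1-v)x/\kappa$, where $x$ is the $\vartheta$-quantile of the noncentral distribution $\chi^2_\kappa(\omega)$. With $\alpha=\kappa/2$, its density is

$$p_\kappa(x)=\tfrac12e^{-(x+\omega)/2}(x/\omega)^{(\alpha-1)/2}I_{\alpha-1}(\sqrt{\omega x}).$$

The Poisson mixture representation shows that the derivative of the distribution function in $\omega$ is $-p_{\kappa+2}$. Therefore

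$$\partial_\omega\ln x=\frac{p_{\kappa+2}(x)}{x\,p_\kappa(x)}=\frac{I_\alpha(\sqrt{\omega x})}{\sqrt{\omega x}\,I_{\alpha-1}(\sqrt{\omega x})}=\sum_{n\ge1}\frac2{j_n^2+\omega x}.$$

Here $j_n$ are the positive zeros of $J_{\alpha-1}$. The last equality is the logarithmic derivative of the product formula for Bessel functions [12, §15.41], whose zeros are real because $\alpha-1>-1$.

The sum is strictly decreasing in $x$, hence in $\vartheta$. Since

$$\ell(\vartheta,v)=-\frac1{1-v}+\frac{\kappa}{(1-v)^2}\,\partial_\omega\ln x,$$

the first claim follows. Integration in $v$ and continuity at the endpoints give the second. ∎

## Appendix C: Proof of Theorem 4

*The case $\kappa=1$.* We have $\Phi^{-1}(\vartheta_1)=0.47523\ldots$, so (10) gives $\rho_1^*>1.2258$.

For the upper bound, write $X_v=(\delta+\nu)^2/(1+\nu^2)$ with $\nu\ge0$, and put $R=\sqrt{1.226(1+\nu^2)}$. It suffices to show that

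$$\Phi(-(R-\nu))+\Phi(-(R+\nu))\le1-\vartheta_1=0.317310\ldots$$

The quantity $R+\nu$ is increasing in $\nu$. The quantity $R-\nu$ is decreasing on $[0,1.8]$ and is always at least $\sqrt{0.226}$.

Divide $[0,1.8]$ at $0.2,\ 0.4,\ 0.7,\ 1$ and $1.25$. On each interval, bound the first term at the right endpoint and the second at the left endpoint. The six sums are below

$$0.311,\quad0.306,\quad0.313,\quad0.306,\quad0.306,\quad0.317 .$$

For $\nu\ge1.8$, the sum is at most $\Phi(-\sqrt{0.226})+\Phi(-4)<0.31729$.

*Large $\kappa$.* After a rotation, any quadratic polynomial with mean zero and variance one is

$$U=\sum_i\Big[\frac{e_i}2(\delta_i^2-1)+l_i\delta_i\Big],\qquad\sum_i\Big(\frac{e_i^2}2+l_i^2\Big)=1 .$$

It satisfies $\mathrm E[U^4]=3+\sum_i(3e_i^4+12e_i^2l_i^2)\le15$. Its characteristic function is

$$\psi(t)=\prod_i(1-\mathrm ite_i)^{-1/2}\exp\Big(-\frac{\mathrm ite_i}2-\frac{t^2l_i^2}{2(1-\mathrm ite_i)}\Big).$$

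From $e^u\ge1+u$ we get $|\psi(t)|^{-4}\ge\prod_i(1+t^2e_i^2+2t^2l_i^2)$. The continuous argument of $\psi$ is bounded in absolute value by $|t|^3\sum_i(|e_i|^3/6+|e_i|l_i^2/2)$. Thus

$$|\psi(t)|\le(1+2t^2)^{-1/4},\qquad|\arg\psi(t)|\le|t|^3 . \tag{17}$$

We use the Edgeworth expansion in the following form [13, Ch. VI, §3]. The distribution function of the standardized sum of $\kappa$ independent copies of $U$ is

$$\Phi(x)+\frac{\gamma(1-x^2)\phi(x)}{6\sqrt\kappa}+O(1/\kappa),\qquad\gamma=\mathrm E[U^3].$$

The error is uniform in $x$, and uniform over any family with bounded fourth moments whose characteristic functions are bounded away from one in modulus outside each neighborhood of zero. By (17), it is uniform over all $U$.

Inverting the expansion, the $\vartheta$-quantile of the standardized sum is

$$\zeta=z+\frac{\gamma(z^2-1)}{6\sqrt\kappa}+O(1/\kappa),\qquad z=\Phi^{-1}(\vartheta), \tag{18}$$

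uniformly in $U$ and for $\vartheta$ in compact subsets of $(0,1)$.

A summand in (4) has variance $2(1-v^2)$ and third cumulant $8(1-v)^2(1+2v)$. Hence, uniformly in $v$,

$$r_\vartheta(v)=1+z\sqrt{\frac{2(1-v^2)}\kappa}+\frac{2k(v)}{3\kappa}(z^2-1)+O(\kappa^{-3/2}). \tag{19}$$

Since $\vartheta_\kappa\to1/2$ and $r_{\vartheta_\kappa}(0)=1$, this yields

$$\Phi^{-1}(\vartheta_\kappa)=\frac{\sqrt2}{3\sqrt\kappa}+O(1/\kappa). \tag{20}$$

Insert (19) into (6), using in turn (20), $z=0$, and a fixed $z\ne0$. Since $k\ge0$, $k(0)=1$ and $k(1)=0$, the three expansions follow. ∎

## Appendix D: Proof of Theorem 5

Let $\mathbf y$ be a steady state and $\mathbf y'$ any design. Put $Q=L(\mathbf y,\cdot)$ and $R=L(\mathbf y',\cdot)$. Write $q[P]$ for the $\vartheta_\kappa$-quantile of the $\kappa$-fold average of a polynomial $P$. By convexity,

$$q_{\vartheta_\kappa}(\mathbf y+h(\mathbf y'-\mathbf y))\le q[(1-h)Q+hR]=(1-h)\,q\Big[Q+\frac h{1-h}R\Big].$$

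Let $M$ be the right derivative of $q[Q+hR]$ at $h=0$, whose existence is shown below. The steady state condition gives $M-q[Q]\ge0$, and Theorem 1 gives $m(\mathbf y)\le q[Q]$. It therefore suffices to prove that

$$M\le(1+C/\kappa)\,\mathrm E[R].$$

This is trivial for $R=0$, so we normalize $\mathrm E[R]=1$. If $Q$ is constant, then $M=q[R]\le\rho_\kappa^*$, and Theorem 4 applies.

Otherwise, let $U$ be the standardization of $Q$, and let $\psi$ and $\zeta$ be as in Appendix C. By (18) and (20), $\zeta=O(\kappa^{-1/2})$. All implied constants in this proof are absolute. For $\kappa\ge12$, (17) gives

$$|\psi(t/\sqrt\kappa)|^{\kappa-1}\le(1+t^2/6)^{-11/4}, \tag{21}$$

and the right side is integrable against $1+t^4$.

The same bound holds for the standardization of $Q+hR$ when $h$ is small. Hence the Fourier inversion formula for the distribution function of its average can be differentiated in both $h$ and the argument. Implicit differentiation gives $M=1+J/J_0$, provided $J_0>0$, where

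$$J_0=\int e^{-\mathrm it\zeta}\,\psi(t/\sqrt\kappa)^\kappa\,dt,$$

$$J=\int e^{-\mathrm it\zeta}\,\mathrm E\big[(R-1)e^{\mathrm itU/\sqrt\kappa}\big]\,\psi(t/\sqrt\kappa)^{\kappa-1}\,dt .$$

This is the Fourier form of the known expression of a quantile derivative as a conditional expectation [14].

By (21), the bound on $\mathrm E[U^4]$ and dominated convergence, $J_0\to\sqrt{2\pi}$ uniformly in $U$. So $J_0\ge1$ for $\kappa\ge\kappa_0$.

To bound $J$, write $R=c+\sum_ia_i(\delta_i+\nu_i)^2$ in suitable coordinates. Then

$$\mathrm{Var}[R]=2\sum_ia_i^2(1+2\nu_i^2)\le2\,\mathrm E[R]^2=2.$$

By Taylor's formula and the Cauchy–Schwarz inequality,

$$\big|\mathrm E[(R-1)e^{\mathrm isU}]-\mathrm is\,c_1\big|\le3s^2,\qquad c_1:=\mathrm E[(R-1)U],\quad|c_1|\le\sqrt2 .$$

With (21), it follows that

$$J=\frac{c_1}{\sqrt\kappa}\int\mathrm it\,e^{-\mathrm it\zeta}\,\psi(t/\sqrt\kappa)^{\kappa-1}\,dt+O(1/\kappa).$$

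The last integral is real and equals

$$-\int t\,|\psi(t/\sqrt\kappa)|^{\kappa-1}\sin\big((\kappa-1)\arg\psi(t/\sqrt\kappa)-t\zeta\big)\,dt .$$

By (17), the sine is at most $|t|^3/\sqrt\kappa+|t\zeta|$ in absolute value. By (21), the integral is therefore $O(\kappa^{-1/2})$. Hence $J=O(1/\kappa)$ and $M\le1+C/\kappa$. ∎
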